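# On nonnegative unbiased estimators when the input distribution changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithms that turn unbiased estimators of $\lambda$, bounded from below, into a nonnegative unbiased estimator of $f(\lambda)$, when the inputs share their mean but not their distribution. We show that each change of distribution costs one derivative. If the algorithm must remain unbiased under $k$ changes at unknown times, then the differences of $f$ up to order $k+1$ are nonnegative. Conversely, such an algorithm exists if $f$ is smooth and $f,f',\ldots,f^{(k+1)}$ are bounded below by a positive constant. The continuous functions that tolerate every finite number of changes are exactly the power series with nonnegative coefficients, the class that Jacob and Thiery conjectured for identically distributed inputs. Tail bounds do not enlarge this class, and a single change forces it if the new distribution may depend on past inputs.

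## 1. Introduction

### 1.1. Exact inference with estimators that are being tuned

Pseudo-marginal algorithms [Andrieu and Roberts (2009)] require nonnegative unbiased estimates of a target density. Often the quantity that can be estimated directly is some other number $\lambda$, such as a log-likelihood or a normalizing constant, and the density involves $f(\lambda)$. Jacob and Thiery (2015) call an *$f$-factory* an algorithm that converts unbiased estimators of $\lambda$ into a nonnegative unbiased estimator of $f(\lambda)$. Their inputs are independent and identically distributed (i.i.d.).

Monte Carlo estimators are commonly retuned while they run. An importance sampler updates its proposal [Oh and Berger (1992)], and a subsampling scheme may enlarge its batches. Such operations alter the distribution of the estimates and preserve their expectation, so a sample average remains unbiased. We ask for which functions $f$ a factory can have the same property.

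The question has content only for inputs supported on a half-line. On the whole line, no nonconstant $f$ has a factory even for i.i.d. inputs [Jacob and Thiery (2015), Theorem 2.1]. On an interval $[a,b]$, each input $X_n$ can be replaced by a coin with success probability $(X_n-a)/(b-a)$. These coins are i.i.d. whenever $\mathbb E(X_n\mid X_1,\ldots,X_{n-1})=\lambda$, so retuning is harmless.

On $[a,\infty)$ the answer depends on the number of changes. Section 2 shows that tolerating $k$ changes forces $k+1$ orders of monotonicity, and identifies the functions that tolerate arbitrarily many changes or one data-dependent change. Section 3 constructs factories showing that $k+1$ is the right order for every $k$. Section 4 discusses what remains open.

### 1.2. Designing factories

Most of the literature concerns coins. Keane and O'Brien (1994) characterized the functions that have a Bernoulli factory, and Nacu and Peres (2005) related the smoothness of $f$ to the running time. Paes Leme and Schneider (2023) treated several coins, each providing its own i.i.d. sequence. Random truncation of a series [McLeish (2011), Rhee and Glynn (2015)] underlies the signed estimators of Chopin, Crucinio and Singh (2024) and the $[0,1]$-valued estimators of Koskela et al. (2025). We use random truncation as well. From Nacu and Peres (2005) and Łatuszyński et al. (2011) we borrow the idea of averaging over rearrangements of the inputs to obtain inequalities valid for every input sequence.

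The closest results are those of Jacob and Thiery (2015, Section 3.1) for i.i.d. inputs in $[a,\infty)$. By contaminating the input distribution with a rare large value, they prove that $f$ must be nondecreasing. They also give a factory for each function in the class $\mathcal F$ of power series
$$f(x)=\sum_{n\ge0}c_n(x-a)^n,\qquad c_n\ge0, \tag{1.1}$$
and conjecture that no other function has one. Their necessary condition and their conjectured class turn out to be the two ends, $k=0$ and $k=\infty$, of the hierarchy studied here. Our necessity proof builds on their contamination argument.

Nonnegative functions of inputs with a common mean also appear in the theory of e-values. Vovk and Wang (2022) show that merging functions for sequential e-values are dominated by martingales, and that independent e-values admit more merging functions. There the mean is a known constant and the number of inputs is fixed. We know of no earlier study of factories under changes of the input distribution.

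### 1.3. Applications

The exponential function belongs to $\mathcal F$, and the Poisson estimator used for diffusions [Beskos et al. (2006)] tolerates any retuning that respects the lower bound. After reflection, the same holds for $1/\lambda$ with $\lambda>0$ and inputs bounded from above.

Powers of a likelihood, as used in tempering, behave differently. Suppose that the inputs are at least $a>0$ and that an upper bound on their mean is known. For a noninteger $\alpha>0$, our results show that a factory for $\lambda^\alpha$ can tolerate $k$ changes if and only if $k<\alpha$. Thus $\lambda^{1/2}$ can be estimated from i.i.d. inputs but does not survive one change, while $\lambda^{5/2}$ survives two changes and not three.

## 2. Obstructions created by changes of distribution

### 2.1. Streams and factories

Fix $a<\beta\le\infty$ with $a\in\mathbb R$. The inputs take values in $[a,\infty)$, their mean lies in $I=[a,\beta)$, and $f:I\to[0,\infty)$. The case $\beta=\infty$ is that of Jacob and Thiery (2015). In all proofs we translate so that $a=0$.

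An *algorithm* reads an independent uniform variable $U$ and then the inputs $X_1,X_2,\ldots$ up to a stopping time $\tau$. It returns a nonnegative measurable function $\mathcal A(U,X)$ of what it has read. It is *exact* for an input sequence with mean $\lambda$ if $\tau<\infty$ almost surely and $\mathbb E\,\mathcal A(U,X)=f(\lambda)$.

**Definition 2.1.** A *stream* is a product $P=\mu_1\otimes\mu_2\otimes\cdots$ of laws on $[a,\infty)$ with a common mean $\lambda\in I$. Its *changes* are the indices $n$ with $\mu_{n+1}\ne\mu_n$. It is *simple* if every $\mu_n$ has finite support. We write $f\in\mathcal C_k$ if some algorithm is exact for every stream with at most $k$ changes.

The algorithm may depend on $k$, but it knows neither the laws nor the times of the changes. The class $\mathcal C_0$ consists of the functions that have an ordinary factory.

It is convenient to average out $U$. Set
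$$W_n(x)=\int_0^1\mathcal A(u,x)1_{\{\tau(u,x)\le n\}}\,du,\qquad W=\lim_nW_n .$$
The function $W_n$ depends only on $x_1,\ldots,x_n$ and increases with $n$. If the algorithm is exact for an input law $P$, then $\int W\,dP=f(\lambda)$.

In the other direction, call *positive series* a countable sum $\sum_{i\ge1}\psi_i$ of finite nonnegative measurable functions, each depending on finitely many inputs. Drawing $i$ with probability $2^{-i}$ and returning $2^i\psi_i(X)$ defines an algorithm that always stops and has the same expectation as the series.

**Definition 2.2.** Let $\Delta_hf(x)=f(x+h)-f(x)$. The function $f$ is *monotone of order $d$* if $\Delta_h^jf(x)\ge0$ whenever $1\le j\le d$ and $a<x<x+jh<\beta$.

For $f\in C^d(I)$, this means that $f',\ldots,f^{(d)}$ are nonnegative.

### 2.2. Nonexistence under $k$ changes

We will use only the following consequence of exactness.

$(H_k)$ For every simple stream $P$ with mean $t\in(a,\beta)$ and at most $k$ changes, $\int W\,dP\le f(t)$, with equality if $\mu_n=\delta_t$ for all large $n$.

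**Theorem 2.1.** *If some algorithm satisfies $(H_k)$, in particular if $f\in\mathcal C_k$, then $f$ is monotone of order $k+1$.*

The idea is to feed the algorithm a descending staircase of values $t_0>\cdots>t_k$, each repeated many times. Adding rare large values on every step raises the common mean to any $z\ge t_0$ and creates only $k$ changes. The expected output is then nearly a power series in $z-t_0$ with nonnegative coefficients, and it is at most $f(z)$. For $z<t_0$ the same formula involves signed measures. We show that it nevertheless meets $f$ at every step of the staircase.

**Lemma 2.1.** *Assume $(H_k)$. Let $a<t_k<\cdots<t_0<r<\beta$ with $t_0-t_k<r-t_0$. There is a series $Q(z)=\sum_{i\ge0}q_i(z-t_0)^i$ with all $q_i\ge0$ such that*
$$Q(t_j)=f(t_j)\quad(0\le j\le k),\qquad Q(z)\le f(z)\quad(t_0\le z\le r).$$

**Proof.** Every finite subset of $[0,\infty)$ is contained in the support of a finitely supported law with mean $t_0$. Hence $(H_k)$ implies that each $W_n$ is finite everywhere.

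Fix $\varepsilon>0$. We will choose integers $n_j\ge1$ and numbers $M_j>r$, in the order $n_0,M_0,n_1,M_1,\ldots,n_k,M_k$. Define
$$\nu_j^z=\frac{M_j-z}{M_j-t_j}\,\delta_{t_j}+\frac{z-t_j}{M_j-t_j}\,\delta_{M_j}.$$
This signed measure has mass one and mean $z$. It is a probability measure when $t_j\le z\le M_j$.

*Choice of the steps.* Suppose that $n_i,M_i$ have been chosen for $i<j$, and put $N=\sum_{i<j}n_i$. For $i<j$, choose a law $\rho_i$ with mean $t_j$ and support exactly $\{0,t_i,M_i\}$. Define on $[0,\infty)^N$
$$\pi_j=\bigotimes_{i<j}\rho_i^{\otimes n_i},\qquad \sigma_j=\bigotimes_{i<j}(\nu_i^{t_j})^{\otimes n_i},\qquad V_j(x)=W(x,t_j,t_j,\ldots).$$
For $j=0$, both measures are the unit mass on the empty sequence.

By $(H_k)$ we have $\int V_j\,d\pi_j=f(t_j)$, so $V_j$ is finite on the support of $\pi_j$. For small $s\ge0$, the measures $\rho_i+s(\nu_i^{t_j}-\rho_i)$ are laws with mean $t_j$. The same identity therefore holds with these laws in place of the $\rho_i$. The integral is a polynomial in $s$, so the identity extends to $s=1$:
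$$\int V_j\,d\sigma_j=\int V_j\,d\pi_j=f(t_j). \tag{2.1}$$

Take $K_j\ge1$ such that $|\sigma_j|\le K_j\pi_j$. By monotone convergence, we can choose $n_j$ so large that $\underline V_j(x)=W_{N+n_j}(x,t_j,\ldots,t_j)$ satisfies
$$\int(V_j-\underline V_j)\,d\pi_j\le\varepsilon/K_j. \tag{2.2}$$
Then choose $M_j$ so large that
$$e^{-\varepsilon}\le\Big(\frac{M_j-z}{M_j-t_j}\Big)^{n_j}\le e^{\varepsilon}\qquad(0\le z\le r). \tag{2.3}$$

*Interpolation.* Let $n=n_0+\cdots+n_k$ and
$$\Pi(z)=\int W_n\,d\Big(\bigotimes_{j=0}^k(\nu_j^z)^{\otimes n_j}\Big).$$
For $z\in[t_0,r]$, all the factors are laws with mean $z$. Repeating the last one forever gives a stream with at most $k$ changes, so $\Pi(z)\le f(z)$.

Now take $z=t_j$. The factors with $i<j$ form $\sigma_j$, the $j$th factor is a point mass, and those with $i>j$ are laws with mean $t_j$. Integrating out the factors with $i\ge j$ gives
$$\Pi(t_j)=\int\widetilde V_j\,d\sigma_j\qquad\text{for a function }\widetilde V_j\ge\underline V_j .$$
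If $\sigma_j$ is replaced by $\pi_j$, the product measure is again the beginning of a stream with mean $t_j$ and at most $k$ changes. Hence $\int\widetilde V_j\,d\pi_j\le f(t_j)$. By (2.1) and (2.2), it follows that $\int(\widetilde V_j-\underline V_j)\,d\pi_j\le\varepsilon/K_j$. Therefore
$$|\Pi(t_j)-f(t_j)|\le K_j\int|\widetilde V_j-V_j|\,d\pi_j\le2\varepsilon. \tag{2.4}$$

*Positivity of the coefficients.* Factor out the weights of the atoms $t_j$:
$$\Pi(z)=Q_\varepsilon(z)\prod_{j=0}^k\Big(\frac{M_j-z}{M_j-t_j}\Big)^{n_j}.$$
Here $Q_\varepsilon$ is a polynomial with nonnegative coefficients in the functions $(z-t_j)/(M_j-z)$. Since $t_j\le t_0<r<M_j$, each of these functions is a power series in $z-t_0$ with nonnegative coefficients, convergent for $|z-t_0|\le r-t_0$. The same is thus true of $Q_\varepsilon$.

By (2.3), $Q_\varepsilon\le e^{(k+1)\varepsilon}f$ on $[t_0,r]$. In particular, its $i$th coefficient is at most $e^{(k+1)\varepsilon}f(r)(r-t_0)^{-i}$. Let $\varepsilon\to0$ along a subsequence on which every coefficient converges, and let $Q$ be the limiting series. Fatou's lemma gives $Q\le f$ on $[t_0,r]$. Since $|t_j-t_0|<r-t_0$, dominated convergence together with (2.3) and (2.4) gives $Q(t_j)=f(t_j)$. ∎

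**Proof of Theorem 2.1.** Property $(H_k)$ implies $(H_j)$ for $j\le k$, so it suffices to treat differences of order $d=k+1$. Fix $0<x<x+dh<r<\beta$ and put $w=r-x-dh$. Let $\ell=h/m$, where the integer $m$ is so large that $d\ell\le w/2$.

For $y\in[x,x+d(h-\ell)]$, apply Lemma 2.1 to the points $y,y+\ell,\ldots,y+k\ell=t_0$. The coefficients satisfy $0\le q_i\le f(r)w^{-i}$. Hence $|Q^{(d+1)}|\le C$ on $[t_0-w/2,t_0+w/2]$, with $C$ independent of $y$ and $m$.

The functions $f$ and $Q$ agree at the first $d$ points involved in $\Delta_\ell^d$ at $y$, and $f\ge Q$ at the last one. Thus, for some $\xi\in[y,y+d\ell]$,
$$\Delta_\ell^df(y)\ge\Delta_\ell^dQ(y)=\ell^dQ^{(d)}(\xi)\ge\ell^d\big(Q^{(d)}(t_0)-Cd\ell\big)\ge-Cd\,\ell^{d+1}.$$
Finally,
$$\Delta_h^df(x)=\sum_{i_1,\ldots,i_d=0}^{m-1}\Delta_\ell^df\big(x+(i_1+\cdots+i_d)\ell\big)\ge-\frac{Cd\,h^{d+1}}{m},$$
and we let $m\to\infty$. ∎

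### 2.3. Many changes, tail bounds and adaptation

The proof above uses laws with very large variance, and one might hope to escape Theorem 2.1 by excluding them. Call a set $\mathcal P$ of laws *rich* if, for every finitely supported law $\nu$ on $[a,\infty)$ with mean $t\in(a,\beta)$, it contains $(1-s)\delta_t+s\nu$ for all sufficiently small $s\ge0$. For any $\sigma>0$, the laws with variance at most $\sigma^2$ form a rich set. So do the sub-Gaussian laws satisfying $\mathbb E\exp\{(X-\mathbb EX)^2/\sigma^2\}\le2$.

**Lemma 2.2.** *Let $\mathcal P$ be rich. An algorithm that is exact for all streams with laws in $\mathcal P$ and at most $k+1$ changes satisfies $(H_k)$.*

**Proof.** Let $P$ be a simple stream with mean $t\in(0,\beta)$ and at most $k$ changes, and fix $N$. Replace $\mu_n$ by $(1-s)\delta_t+s\mu_n$ for $n\le N$, and by $\delta_t$ for $n>N$. The new stream has at most $k+1$ changes, and its laws lie in $\mathcal P$ for small $s$.

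The integral of $W$ under this stream thus equals $f(t)$ for small $s>0$. All the values of $W$ involved are therefore finite, and the integral is a polynomial in $s$. At $s=1$ we obtain
$$\int W(x_1,\ldots,x_N,t,t,\ldots)\,dP=f(t).$$
Consequently $\int W_N\,dP\le f(t)$, and $N\to\infty$ gives the inequality in $(H_k)$. If $\mu_n=\delta_t$ for all $n>N$, the display is the required equality. ∎

A tail bound therefore saves at most one change. We next let the new law depend on the data. An input sequence has *one retuning* if, for some $n$, the variables $X_1,\ldots,X_n$ are i.i.d. and, conditionally on them, the remaining inputs are i.i.d. with the same mean. The law of the remaining inputs may depend on $X_1,\ldots,X_n$.

**Lemma 2.3.** *An algorithm that is exact for all sequences with one retuning satisfies $(H_k)$ for every $k$.*

**Proof.** Fix $t\in(0,\beta)$. In this proof all laws are finitely supported with mean $t$. For $x\in[0,\infty)^n$, let
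$$V_n(x;\nu)=\int W(x,y)\,\nu^{\otimes\mathbb N}(dy).$$
Choose $\mu$ charging every coordinate of $x$. Compare the i.i.d. sequence with law $\mu$ to the sequence that starts in the same way but switches to $\nu$ exactly when its first $n$ values equal $x$. Both give expected output $f(t)$, so $V_n(x;\nu)=V_n(x;\mu)$.

Thus $V_n(x;\nu)=V_n(x)$ does not depend on $\nu$. It follows that $V_n(x)=\int V_{n+1}(x,y)\,\nu(dy)$ for every $\nu$. If $P$ is a simple stream whose laws are all equal after index $n$, then
$$\int W\,dP=\int V_n\,d(\mu_1\otimes\cdots\otimes\mu_n)=V_0=f(t).\qquad∎$$

Recall that $\mathcal F$ is the class of series (1.1), here required to converge on $I$.

**Theorem 2.2.** *Let $f$ be right-continuous at $a$. The following are equivalent.*

1. *$f\in\mathcal F$.*
2. *Some algorithm is exact for every $[a,\infty)$-valued sequence with $\mathbb E(X_n\mid X_1,\ldots,X_{n-1})=\lambda\in I$ for all $n$.*
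3. *$f\in\mathcal C_k$ for every $k$.*
4. *There is a rich set $\mathcal P$ such that, for every $k$, some algorithm is exact for all streams with laws in $\mathcal P$ and at most $k$ changes.*
5. *Some algorithm is exact for all sequences with one retuning.*

**Proof.** Under 1, the positive series $\sum_nc_n\prod_{i\le n}x_i$ of Jacob and Thiery has expectation $f(\lambda)$, by successive conditioning. This gives 2. Statement 2 implies 3 and 5, and 3 implies 4.

Under 4 or 5, Lemmas 2.2 and 2.3 and Theorem 2.1 show that $f$ is monotone of every order. Being nondecreasing and midpoint convex, $f$ is continuous on $(0,\beta)$, hence on $I$. The inequalities for its differences extend to $x=0$ by continuity. By a theorem of Bernstein [Widder (1941), Chapter IV], a continuous function on $[0,\beta)$ whose forward differences of all orders $j\ge0$ are nonnegative is the sum of a power series with nonnegative coefficients. This gives 1. ∎

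## 3. Existence under $k$ changes

### 3.1. A converse to Theorem 2.1

Write $e_d(x)=\sum_{j=0}^d(x-a)^j/j!$.

**Theorem 3.1.** *Let $k\ge0$ and let $f\in C^{k+1}(I)$ be nonnegative. Then $f$ is monotone of order $k+1$ if and only if $f+\varepsilon e_{k+1}\in\mathcal C_k$ for every $\varepsilon>0$. In particular, $f\in\mathcal C_k$ whenever $f,f',\ldots,f^{(k+1)}$ are bounded below on $I$ by a positive constant.*

The proof is given in Section 3.2. The term $\varepsilon e_{k+1}$ cannot simply be dropped. If $f\in\mathcal C_k$ vanishes at a point of $(a,\beta)$, then all the $W_n$ vanish identically, and so does $f$. Thus $(x-c)_+^{k+2}$ has no factory for $c\in(a,\beta)$.

**Corollary 3.1.** *The inclusions $\mathcal C_0\supset\mathcal C_1\supset\cdots$ are all strict. A continuous $f\ge0$ is a pointwise limit on $(a,\beta)$ of functions in $\mathcal C_k$ if and only if it is monotone of order $k+1$.*

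**Proof.** By Theorems 2.1 and 3.1, the function $(1+x)^{k+1/2}+(1+x)^{k+1}$ belongs to $\mathcal C_k$ and not to $\mathcal C_{k+1}$.

Monotonicity of a given order is preserved by pointwise limits. Conversely, let $f$ be monotone of order $k+1$, and let $\rho$ be a smooth probability density with compact support in $(0,\beta)$. For $0<\varepsilon<1$, the function
$$f_\varepsilon(x)=\int f\big((1-\varepsilon)x+\varepsilon u\big)\rho(u)\,du$$
is smooth on $I$ and monotone of order $k+1$. The functions $f_\varepsilon+\varepsilon e_{k+1}$ lie in $\mathcal C_k$ and converge to $f$. ∎

The two theorems also prove the claim about $\lambda^\alpha$ in Section 1.3. Its derivatives of orders up to $\lfloor\alpha\rfloor+1$ are positive on $[a,\beta]$, and the next one is negative.

The case $k=0$ gives $\mathcal C_0\ne\mathcal F$, so the conjecture of Jacob and Thiery does not hold for i.i.d. inputs. Here that case is only the first step of an induction on the number of changes. Theorem 2.2 identifies the requirement under which their conjectured class is the right one.

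### 3.2. Construction of the factory

We first describe the construction for a target function $g$. We compute lower estimates $L_1,L_2,\ldots$ that converge to $\lambda$, and we accumulate the increments of $g(L_j)$. If the estimates ever decrease, we raise an alarm and finish with the identity
$$g(\lambda)=g(L)+(\lambda-L)D_Lg(\lambda),$$
where $D_Lg$ is a divided difference. This function has one order of monotonicity fewer than $g$. If a change caused the alarm, there is also one change fewer to come, and induction applies.

False alarms create a bias. We cancel it by subtracting the same quantity computed from shuffled inputs. The subtracted quantity is small for every input sequence, so a small polynomial restores nonnegativity.

**Function spaces.** Let $\mathcal G_d$ be the space of $g\in C^d(I)$ with bounded $d$th derivative, with the $\sigma$-field generated by point evaluations. The *coordinates* of $g$ are the numbers $g^{(j)}(0)$ for $j<d$ and $g^{(d)}(t)$ for $t\in I$. Let $\|g\|$ be the supremum of their absolute values, and write $g\succeq0$ if they are all nonnegative.

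All coordinates of $e_d$ equal one, so $-\|g\|e_d\preceq g\preceq\|g\|e_d$. If $g\succeq0$, then $g^{(j)}\ge0$ on $I$ for all $j\le d$. Consequently $|g^{(j)}(t)|\le\|g\|e_d(t)$ for every $g\in\mathcal G_d$ and $j\le d$.

For $d\ge1$ and $s\in I$, define
$$D_sg(t)=\int_0^1g'\big(s+v(t-s)\big)\,dv .$$
Differentiation under the integral shows that $D_s$ maps $\mathcal G_d$ linearly into $\mathcal G_{d-1}$ and preserves $\succeq$. It maps polynomials of degree at most $d$ to polynomials of degree at most $d-1$. Moreover,
$$(t-s)D_sg(t)=g(t)-g(s),\qquad\|D_sg\|\le e_d(s)\|g\|. \tag{3.1}$$

The induction must keep track of the bias when there are too many changes. What matters is that this bias is linear in $g$.

**Proposition 3.1.** *Let $d\ge0$ and $R\ge3$. There are positive series $Y_g$, indexed by the $g\in\mathcal G_d$ with $e_d\preceq g\preceq Re_d$, with the following property. For every stream $P$ with finitely many changes and mean $\lambda$, there is a linear form $b_P$ on $\mathcal G_d$ such that*
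$$\mathbb E_PY_g=g(\lambda)+b_P(g),$$
*and*

- *(a) $b_P$ vanishes on polynomials of degree at most $d$;*
- *(b) $b_P=0$ if $P$ has fewer than $d$ changes.*

*Each term of $Y_g$ is jointly measurable in $g$ and the inputs, and involves a finite set of inputs that does not depend on $g$.*

Any such $b_P$ is automatically measurable and bounded. Indeed, for $\|g\|\le1$ we have
$$b_P(g)=\mathbb E_PY_{2e_d+g}-(2e_d+g)(\lambda)\ge-3e_d(\lambda),$$
and the same inequality holds for $-g$.

**Proof.** For $d=0$, take $Y_g=g(0)$ and $b_P(g)=g(0)-g(\lambda)$. Condition (b) is empty. Now let $d\ge1$, and assume the proposition for $d-1$ and every $R$.

*Step 1: lower estimates and alarms.* Let $m$ be an integer, to be chosen in Step 2. Divide the indices into consecutive blocks $B_1,B_2,\ldots$ with $|B_j|=2n_j$, where $n_j=8mj^7$. Split each block into halves $B_j'$ and $B_j''$. Fix $\beta_j\in I$ increasing to $\beta$.

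Put $L_0=0$, and for $j\ge1$ let $L_j$ be the projection onto $[0,\beta_j]$ of
$$\frac1{n_j}\sum_{i\in B_j'}\min(x_i,j)-\frac1j .$$
Define also
$$Z_j=\frac1{n_j}\sum_{i\in B_j''}x_i,\qquad A_j=\{L_1\le\cdots\le L_j,\ L_{j+1}<L_j\}.$$
The events $A_j$ are disjoint. For $g\in\mathcal G_d$, set
$$G_jg=1_{A_j}(Z_j-L_j)D_{L_j}g .$$
This is an element of $\mathcal G_{d-1}$ that depends on the first $j+1$ blocks.

We use two averaging operators on functions of finitely many inputs. The operator $\mathsf S$ averages over permutations of the inputs within each block. The operator $\mathsf S_j$ does the same with $B_j\cup B_{j+1}$ treated as a single block. For integrable $F$ and any stream $P$,
$$\mathbb E_P\mathsf SF=\mathbb E_P\mathsf S_jF\qquad\text{if the laws of }P\text{ are constant on }B_j\cup B_{j+1}. \tag{3.2}$$

Let $\eta_j=2e^{-mj}$. We claim that, for every input sequence,
$$w_j:=\mathsf S_j1_{A_j}\le\eta_j,\qquad\mathsf S1_{\{Z_j<L_j\}}\le\eta_j. \tag{3.3}$$
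We use the inequality of Hoeffding (1963, Theorems 1 and 4), which holds for sampling with or without replacement. The mean of $n$ draws from a population in $[0,j]$ exceeds the population mean by $\epsilon$ with probability at most $\exp(-2n\epsilon^2/j^2)$, and likewise in the other direction. For $\epsilon=1/(2j(j+1))$ and $n\ge n_j$, this bound is at most $e^{-mj}$.

If $L_{j+1}<L_j$, the mean of $\min(x_i,j)$ over $B_j'$ exceeds its mean over $B_{j+1}'$ by more than $1/j-1/(j+1)=2\epsilon$. If $Z_j<L_j$, its mean over $B_j'$ exceeds its mean over $B_j''$ by more than $1/j\ge2\epsilon$. In either case one of two sample means deviates from the population mean by more than $\epsilon$, in a specified direction. This proves (3.3).

*Step 2: nonnegative terms.* Let $p(t)=(1+t)e_{d-1}(t)/d$. Its coordinates in $\mathcal G_d$ lie in $(0,1]$. Given $e_d\preceq g\preceq Re_d$, the function $\tilde g=g-p$ therefore satisfies $0\preceq\tilde g\preceq Re_d$. In particular $\tilde g$ is nonnegative and nondecreasing, and
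$$\Gamma=\tilde g(0)+\sum_{j\ge1}\mathsf S\Big[1_{\{L_1\le\cdots\le L_j\}}\big(\tilde g(L_j)-\tilde g(L_{j-1})\big)\Big]$$
is a positive series.

Regarding $g(L_j)$ as a constant function, define the following element of $\mathcal G_{d-1}$:
$$H_j=\mathsf SG_j\tilde g-\mathsf S_j\big[1_{A_j}g(L_j)+G_jg\big].$$
Let $\bar x_j$ be the mean of the inputs in $B_j\cup B_{j+1}$. It is invariant under the permutations used in both operators.

Since $n_{j+1}\le128n_j$, we have $Z_j\le258\bar x_j$. Also $L_j\le j$. By (3.1), both $G_j\tilde g$ and $1_{A_j}g(L_j)+G_jg$ have norm at most $C_j(1+\bar x_j)$, where $C_j=258jRe_d(j)$. The first is $\succeq0$ unless $Z_j<L_j$, and the second vanishes outside $A_j$. Hence (3.3) yields
$$-2\eta_jC_j(1+\bar x_j)\,e_{d-1}\preceq H_j\preceq2C_j(1+\bar x_j)\,e_{d-1}.$$

As $C_j$ is a polynomial in $j$ that does not involve $m$, we can choose $m$ so that $2\eta_jC_j\le2^{-j}/(2d)$ for all $j$. This also ensures $\sum_j\eta_j\le1/2$. Put
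$$c_j=\frac{2^{-j}(1+\bar x_j)}{2d},\qquad F_j=2e_{d-1}+\frac{H_j}{c_j},\qquad R_j=2+2^{j+2}dC_j .$$
Then $e_{d-1}\preceq F_j\preceq R_je_{d-1}$ for every input sequence.

Let $F\mapsto\widetilde Y_{j,F}$ be the family given by the induction hypothesis for $(d-1,R_j)$. Let $\theta_j$ be the shift that deletes the first $j+1$ blocks. We define the positive series
$$Y_{g,0}(x)=\Gamma(x)+\sum_{j\ge1}c_j(x)\,\widetilde Y_{j,F_j(x)}(\theta_jx).$$

*Step 3: the expectation of $Y_{g,0}$.* Fix a stream $P$ with finitely many changes and mean $\lambda$. Let $\mathbb E^*$ and $\mathbb P^*$ refer to its inputs after independent uniform shuffles within the blocks, so that $\mathbb E_P\mathsf SF=\mathbb E^*F$.

Given the shuffles, the inputs are independent with mean $\lambda$. Hence $Z_j$ has mean $\lambda$ and is independent of $(L_i)_{i\ge1}$. By (3.1),
$$\mathbb E_P\big[\mathsf SG_j\tilde g(\lambda)\big]=\mathbb E^*\big[1_{A_j}(\tilde g(\lambda)-\tilde g(L_j))\big].$$

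All blocks with large index are i.i.d. samples from the final law of $P$. Hoeffding's inequality and the Borel–Cantelli lemma give $L_j\to\lambda$ almost surely. The telescoping series defining $\Gamma$, before averaging, thus equals $\tilde g(L_j)$ on $A_j$ and $\tilde g(\lambda)$ outside $\bigcup_jA_j$.

By (3.2) and (3.3), $\mathbb P^*(A_j)\le\eta_j$ for large $j$. Since $\tilde g(L_j)\le Re_d(j)$, the following series converges absolutely, and
$$\mathbb E_P\Gamma+\sum_j\mathbb E_P\big[\mathsf SG_j\tilde g(\lambda)\big]=\tilde g(\lambda). \tag{3.4}$$
The same independence argument, applied to the shuffles defining $\mathsf S_j$, gives
$$\mathbb E_P\,\mathsf S_j\big[1_{A_j}g(L_j)+G_jg(\lambda)\big]=g(\lambda)\,\mathbb E_Pw_j. \tag{3.5}$$

Let $b_j$ be the linear form associated with the family $\widetilde Y_j$ and the stream $\theta_jP$. The pair $(c_j,F_j)$ is independent of $\theta_jX$. By the induction hypothesis and property (a),
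$$\mathbb E_P\big[c_j\widetilde Y_{j,F_j}(\theta_jX)\big]=2e_{d-1}(\lambda)\,\mathbb E_Pc_j+\mathbb E_PH_j(\lambda)+\mathbb E_Pb_j(H_j).$$
The first terms on the right sum over $j$ to $p(\lambda)$. In the last term, $H_j$ differs from $\mathsf SG_jg-\mathsf S_jG_jg$ by a polynomial of degree at most $d-1$, on which $b_j$ vanishes. Using (3.4) and (3.5), we obtain
$$\mathbb E_PY_{g,0}=g(\lambda)\Big(1-\sum_j\mathbb E_Pw_j\Big)+\gamma_P(g), \tag{3.6}$$
where
$$\gamma_P(g)=\sum_j\mathbb E_P\big[\mathsf S\,b_j(G_jg)-\mathsf S_j\,b_j(G_jg)\big].$$

By (3.2), the $j$th term of $\gamma_P$ vanishes unless a change occurs inside $B_j\cup B_{j+1}$. The sum is therefore finite and defines a linear form on $\mathcal G_d$. It has the two required properties.

- If $g$ is a polynomial of degree at most $d$, then $G_jg$ is a polynomial of degree at most $d-1$. Hence $\gamma_P(g)=0$.
- Suppose that $P$ has fewer than $d$ changes. If one of them occurs inside $B_j\cup B_{j+1}$, then $\theta_jP$ has fewer than $d-1$ changes, so $b_j=0$. Hence $\gamma_P=0$.

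*Step 4: restoring the missing mass.* Define
$$Y_{g,r+1}(x)=\sum_jw_j(x)\,Y_{g,r}(\theta_jx),\qquad Y_g=\sum_{r\ge0}Y_{g,r}.$$
This is a positive series, and its terms have the stated measurability by construction.

The stream $P$ has finitely many distinct shifts, and none has more changes than $P$. On functions $\phi$ of these shifts, consider the operator
$$\mathsf K\phi(P')=\sum_j\mathbb E_{P'}[w_j]\,\phi(\theta_jP').$$
It is a nonnegative matrix with row sums at most $1/2$. Since $w_j$ is independent of $\theta_jX$, equation (3.6) gives
$$\mathbb E_PY_g=\sum_{r\ge0}\mathsf K^r\big[g(\lambda)(1-\mathsf K1)+\gamma_{\cdot}(g)\big](P)=g(\lambda)+\sum_{r\ge0}\mathsf K^r\big[\gamma_\cdot(g)\big](P).$$
The last sum defines $b_P(g)$. It inherits linearity and properties (a) and (b) from $\gamma$. ∎

**Proof of Theorem 3.1.** The "if" part follows from Theorem 2.1 on letting $\varepsilon\to0$.

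For the converse, put $d=k+1$ and write
$$f^{(d)}=\sum_{n\ge1}\big\{\min(f^{(d)},n)-\min(f^{(d)},n-1)\big\}.$$
Integrate each summand $d$ times from $0$, and add the Taylor polynomial of $f$ at $0$ of degree $d-1$ to the first one. This gives $f=\sum_ng_n$ with $g_n\in\mathcal G_d$ and $g_n\succeq0$. Hence
$$f+\varepsilon e_d=\sum_{n\ge1}\varepsilon2^{-n}\big(e_d+2^ng_n/\varepsilon\big).$$
Apply Proposition 3.1 to each function in parentheses, with its own value of $R$. The weighted sum of the resulting series is a positive series. By (b), its expectation is $(f+\varepsilon e_d)(\lambda)$ under every stream with at most $k$ changes.

For the last assertion, choose $\varepsilon>0$ so small that all coordinates of $f-\varepsilon e_d$ are nonnegative, and apply the above to this function. ∎

## 4. Discussion

### 4.1. Summary of the results

For inputs bounded from below, the continuous functions in the closure of $\mathcal C_k$ are those that are monotone of order $k+1$. With no change, $f$ must be nondecreasing. With one change it must also be convex, and with arbitrarily many it must belong to $\mathcal F$. The results for inputs bounded from above follow by reflection.

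The obstruction comes from the sign constraint. Splitting its coordinates into positive and negative parts, Theorem 3.1 writes any $f\in C^{k+1}(I)$ as a difference of two functions in $\mathcal C_k$. Every such $f$ therefore has a signed unbiased estimator that tolerates $k$ changes.

For finite $k$, we have not determined exactly which functions on the boundary of the cone belong to $\mathcal C_k$. For example, Theorem 3.1 does not cover $\lambda^\alpha$ with $k<\alpha$ when $a=0$ or $\beta=\infty$.

### 4.2. Tuning during or between calls

A user who controls the sampler can avoid these obstructions by freezing its parameters during each call of the factory. Theorem 2.2 describes what happens otherwise. If the sampler may be retuned even once, at an unknown time and from estimates that the factory has already read, then among continuous functions only the series (1.1) can be estimated. For those, random truncation already works.

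The factories of Section 3 establish existence and are not meant for implementation. They average over many permutations, and we have not controlled their variance. It remains open which functions tolerate $k$ changes with both finite variance and finite expected running time.
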